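# Steering the Advanced State: Factorial Contraction of Inner Iterations for Input-Constrained Control-Affine NMPC on Fine Grids

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Advanced Step Real-Time Iteration (AS-RTI) performs its inner iterations at the predicted state. These iterates never reach the plant, so other states could be used instead. We ask how much this freedom is worth when the Hessian approximation is left unchanged. We consider control-affine problems with bounded derivatives, a diagonal quadratic input weight, input bounds, and a fixed horizon divided into sufficiently many stages $N$. Suitable advanced states reduce any initial error by a factor $(C/j)^j$ in $j\le N$ iterations, under arbitrary active-set changes, and this is optimal up to the constant $C$. These states depend on the terminal state of the solution. We also give a randomized rule that uses only the quadratic programs and their solutions. It works locally, where the solution map is Lipschitz and the standard iteration converges, both uniformly in $N$. Its expected contraction factor per iteration tends to zero as $j,N\to\infty$. For transversal junctions it attains the optimal rate up to a constant in the exponent. A single state constraint can rule out superlinear contraction for every choice of advanced states.

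*Keywords:* nonlinear model predictive control, real-time iteration, superlinear convergence

## 1. INTRODUCTION

Nonlinear Model Predictive Control (NMPC) computes feedback by solving an Optimal Control Problem (OCP) for the current state $x\in\mathbb R^n$. We fix a horizon $T$, set $h=T/N$, and consider

$$
\begin{aligned}
P(x):\quad \min_w\quad & h\sum_{i=0}^{N-1}L_i(s_i,u_i)+\ell_N(s_N)\\
\text{s.t.}\quad & s_0=x,\\
& s_{i+1}=s_i+h\varphi(s_i,u_i),\quad u_i\in U,\quad 0\le i<N.
\end{aligned}\tag{1}
$$

Here $U\subseteq\mathbb R^{n_u}$ is a closed, possibly unbounded box with nonempty interior. The vector $w$ collects $w_i=(s_i,u_i)$ and $s_N$, and its inputs always lie in $U$. We write $|\cdot|$ for the Euclidean norm and $\|w\|$ for the maximum of all $|s_i|$ and $|u_i|$.

The Real-Time Iteration (Diehl, 2001) takes one step of Sequential Quadratic Programming (SQP) per sample. The Advanced Step Controller (Zavala and Biegler, 2009) solves the OCP ahead of time for a prediction $\tilde x^{k+1}$ of the next state. The AS-RTI (Nurkanović et al., 2019) takes $j$ *inner iterations* on $P(\tilde x^{k+1})$, followed by one *outer iteration* with the measured state $x^{k+1}$. Nurkanović et al. (2020) proved that, under active-set changes, its error satisfies an estimate of the form

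$$
e^{k+1}\le C\kappa^j\big(e^k+|\tilde x^{k+1}-x^k|\big)+C|x^{k+1}-\tilde x^{k+1}|,\qquad \kappa<1. \tag{2}
$$

Frey et al. (2024) treat further types of inner iterations, and Nurkanović et al. (2026) treat hybrid systems. In these works the initial value used in an inner iteration, which we call the *advanced state*, is the prediction. Path-following methods use intermediate values between the prediction and the measurement (Jäschke et al., 2014). However, the advanced state is an entirely free input to the optimizer. Is the prediction the best choice, and how fast can the best choice be?

The established ways to improve on $\kappa^j$ change other parts of the algorithm. Exact Hessians give mesh-independent quadratic convergence (Dontchev et al., 2000), but need second derivatives and may be indefinite. Anderson acceleration recombines the iterates (Frey et al., 2026). For nonsmooth problems, linear rates are known for it once the active manifold is identified (Li et al., 2024). Krylov methods converge superlinearly for compact perturbations of the identity (Winther, 1980), but this concerns linear equations. We know of no superlinear estimate for the AS-RTI with a fixed Hessian approximation such as Gauss-Newton.

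### 1.1 Contributions and Outline

We change only the advanced states. For the problem class of Assumption 1 and sufficiently large $N$, the contributions are:

1. There are advanced states that reduce the error by $(C/j)^j$ for $j\le N$. This holds globally, even if the standard iteration diverges, but it uses the terminal state of the solution (Theorem 3).
2. Under mesh-uniform local regularity and convergence assumptions, a randomized rule needs no such knowledge. Its expected factor per iteration becomes arbitrarily small as $j,N\to\infty$, without strict complementarity. For transversal junctions it attains $j^{-cj}$ on sufficiently fine grids (Theorem 9 and Corollary 10).
3. In the worst case, no advanced states give a factor below $\frac14(16j)^{-j}$ for $j\le N$. With one state constraint, the best rate can be linear (Theorem 11 and Proposition 12).

Section 2 describes the scheme, and Section 3 analyzes iterations with a prescribed terminal state. Section 4 contains the contraction estimates and the lower bounds. Section 5 gives an example.

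## 2. THE AS-RTI WITH STEERED ADVANCED STATES

### 2.1 Sequential Quadratic Programming

An SQP iteration at $w$ with advanced state $\xi$ solves the Quadratic Program (QP) obtained from $P(\xi)$ with exact first derivatives and a Hessian approximation. The QP solution $w^+$ is the next iterate.

**Assumption 1.** (Problem Class) The functions $\varphi,L_i,\ell_N$ are $C^3$ and may depend on $N$. On $\mathbb R^n\times U$, a constant $K$ independent of $N$ bounds the derivatives of $\varphi$ of orders one to three and those of $L_i,\ell_N$ of orders two and three. Moreover,

$$
\|\nabla^2_{uu}L_i-I\|\le Kh,\qquad
\|\varphi_u(s,u)-\varphi_u(s,u')\|\le Kh\min(1,|u-u'|). \tag{3}
$$

The Hessian approximation has stage blocks $h\operatorname{diag}(Q_i,I)$ and terminal block $Q_N$. All $Q_i$ depend continuously on the iterate and satisfy $0\preceq Q_i\preceq KI$.

After scaling the inputs, both left-hand sides in (3) vanish for an Euler discretization of a control-affine system with a positive diagonal input weight. The terms $Kh$ leave room for other integrators. The $Q_i$ need not be close to the exact Hessian.

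Throughout, $C$ denotes constants that depend only on $T,n,n_u$ and the constants in the hypotheses. They never depend on $N$, on iteration counts or on active sets. We always take $N\ge N_0$, where $N_0$ is a sufficiently large constant of this kind.

Let $H_i=L_i+\lambda^\top\varphi$ and $G_i=u-\nabla_uH_i$, and let $\Pi$ be the projection onto $U$. After elimination of the states, the QP is strictly convex. Its unique solution is characterized by $s_0^+=\xi$ and

$$
\begin{aligned}
s_{i+1}^+&=s_i^++h\big[\varphi(w_i)+\varphi'(w_i)(w_i^+-w_i)\big], &&\text{(4a)}\\
u_i^+&=\Pi\big(G_i(w_i,\lambda_{i+1}^+)\big), &&\text{(4b)}\\
\lambda_i^+&=\lambda_{i+1}^++h\big[\nabla_sH_i(w_i,\lambda_{i+1}^+)+Q_i(s_i^+-s_i)\big], &&\text{(4c)}\\
\lambda_N^+&=\nabla\ell_N(s_N)+Q_N(s_N^+-s_N). &&\text{(4d)}
\end{aligned}
$$

The fixed points of this iteration are exactly the KKT points of $P(\xi)$.

### 2.2 Choosing the Advanced State

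**Lemma 2.** Let Assumption 1 hold. For every $w$ and $\eta\in\mathbb R^n$, exactly one advanced state $\xi$ gives $s_N^+=\eta$.

*Proof:* Equation (4d) determines $\lambda_N^+$. Given $(s_{i+1}^+,\lambda_{i+1}^+)$, equation (4b) determines $u_i^+$. Then (4a) determines $s_i^+$, since $I+h\varphi_s$ is invertible for $Kh<1$, and (4c) determines $\lambda_i^+$. Take $\xi=s_0^+$. □

We say that such an iteration is *held at* $\eta$. Its advanced state is computed from the QP data in one backward sweep, and no constraint is added to the QP. An iteration with $\xi=x$ is a *standard iteration* for $x$.

Algorithm 1 combines the two types. It has an integer parameter $m$, and $\mathbf e_l$ denotes the $l$-th unit vector. A preparation phase consists of $B$ rounds, which take at most $j=(n+4)mB$ inner iterations. The feedback phase remains one standard iteration for the measured state.

---

**Algorithm 1:** One round of the preparation phase

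**Input:** iterate $w$, prediction $\tilde x$

1. Take $m$ standard iterations for $\tilde x$, obtaining $w'$. Set $\rho=\|w'-w\|$ and $\mathcal C=s_N'+[-\rho,\rho]^n$. If $\rho=0$, return $w'$.
2. Draw $\eta_0$ uniformly from $\mathcal C$. Set $\tau=m^{-m/2}\rho$ and $\eta_l=\eta_0+\tau\mathbf e_l$ for $1\le l\le n$. For $l=0,\dots,n$ in turn, take $m$ iterations held at $\eta_l$ and record the last advanced state $\xi_l$.
3. Let $J$ have the columns $(\xi_l-\xi_0)/\tau$. Let $\eta'$ be the projection of $\eta_0+J^{-1}(\tilde x-\xi_0)$ onto $\mathcal C$, or $\eta'=\eta_0$ if $J$ is singular. Take $m$ iterations held at $\eta'$.
4. Take $m$ standard iterations for $\tilde x$ and return the last iterate.

---

Every iterate solves the QP built at its predecessor. Steps 2 and 3 emulate a finite-difference Newton step of classical backward shooting, cf. (Bryson and Ho, 1975), through the advanced state alone.

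## 3. CONTRACTION ESTIMATE FOR HELD ITERATIONS

Holding the terminal state turns a boundary value problem into a terminal value problem. The resulting factorial rate has the same origin as that of the Picard-Lindelöf iteration, cf. (Nevanlinna, 1989).

**Theorem 3.** Let Assumption 1 hold. Let $\bar w$ be a KKT point of some $P(x)$, with multipliers $|\bar\lambda_i|\le\Lambda$. For every initial iterate $w^0$, every $\eta$ and every $j\ge1$, the iterations held at $\eta$ satisfy

$$
\|w^j-\bar w\|+\max_i|\lambda_i^j-\bar\lambda_i|
\le\delta_j\|w^0-\bar w\|+C|\eta-\bar s_N|, \tag{5}
$$

where $\delta_j=C^j\min(j,N)^{1-j}$. In particular, $\delta_j\le(2C/j)^j$ for $j\le N$.

*Proof:* Consider one iteration. Let $\alpha_i=|s_i-\bar s_i|$ and $\beta_i=|u_i-\bar u_i|$ be the old errors. Let $a_i,b_i,c_i$ be the norms of the new errors in the state, input and multiplier. Put $d=|\eta-\bar s_N|$ and $p_i=\alpha_i+h\beta_i$.

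Varying first $u$ and then $s$, we obtain from (3)

$$
|\varphi(w_i)+\varphi'(w_i)(\bar w_i-w_i)-\varphi(\bar w_i)|\le Kh\beta_i+2K\alpha_i.
$$

At the multiplier $\bar\lambda_{i+1}$ we have $\|\partial_sG_i\|\le C$ and $\|\partial_uG_i\|\le Ch$. Both $G_i$ and $\nabla_sH_i$ are $K$-Lipschitz in $\lambda$, and $\Pi$ is nonexpansive. Subtracting the KKT conditions from (4) therefore gives

$$
\begin{aligned}
a_i&\le a_{i+1}+Ch(a_i+b_i+p_i), & a_N&=d,\\
b_i&\le C(c_{i+1}+p_i),\\
c_i&\le c_{i+1}+Ch(a_i+c_{i+1}+\alpha_i+\beta_i),\quad & c_N&\le C(d+\alpha_N).
\end{aligned}\tag{6}
$$

Define

$$
(Sy)_i=h\sum_{t=i}^{N-1}y_t,\qquad v_i=\max_{t\ge i}\alpha_t+(S\beta)_i.
$$

The sequence $v$ is nonincreasing, and $p_i\le v_i$. Insert the second line of (6) into the first and add the third. The discrete Gronwall inequality yields $a_i+c_i\le C(d+\alpha_N+(S(\alpha+\beta))_i)$. Hence

$$
a_i,\ b_i,\ c_i\le C(d+v_i). \tag{7}
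$$

Summing the first line of (6) and using (7) improves the state bound to $a_i\le C(d+(Sv)_i)$. Thus the sequence $v^+$ of the new iterate satisfies

$$
v^+\le C_1(d\mathbf 1+Sv) \tag{8}
$$

componentwise, for a constant $C_1$. Counting nondecreasing index tuples gives, for $p\ge1$,

$$
(S^p\mathbf 1)_0=h^p\binom{N+p-1}{p}\le\big(3T(1/p+1/N)\big)^p.
$$

Moreover, $\sum_{p\ge0}C_1^p(S^p\mathbf 1)_0=(1-C_1h)^{-N}\le C$ when $C_1h\le\frac12$. Initially, $v_i\le(1+T)\|w^0-\bar w\|$. Applying (8) $j-1$ times and then (7) proves (5). □

The $j$-th advanced state is $s_0^j$, so (5) also bounds its distance from $x$.

**Remark 4.** Suppose also that $\varphi$ is linear, $L_i=q_i(s)+\frac12|u|^2$ and $\eta=\bar s_N$. Then $N+1$ iterations give $\bar w$ exactly. Indeed, the first iteration makes $s_N$ exact. If the old states with indices at least $i\ge1$ are exact, the sweep in Lemma 2 makes all new states and inputs with indices at least $i-1$ exact.

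## 4. CONTRACTION PROPERTIES

We now remove the need to know $\bar s_N$. We use a mesh-uniform counterpart of the Lipschitz and convergence properties underlying (2).

**Assumption 5.** (Regularity) There are a set $\mathcal X\subseteq\mathbb R^n$ and constants $\hat r,\gamma>0$, $\Gamma\ge1$ and $0<\kappa<1$, independent of $N$, with the following properties. On the $\hat r$-neighborhood of $\mathcal X$ there is a $\gamma$-Lipschitz family of KKT points $\bar w(x)$ with multipliers bounded by $K$. For each such $x$, standard iterations with $\|w^0-\bar w(x)\|\le\hat r$ satisfy

$$
\|w^j-\bar w(x)\|\le\Gamma\kappa^j\|w^0-\bar w(x)\|.
$$

### 4.1 Dependence on the Terminal State

Fix $\tilde x\in\mathcal X$ and write $\bar w=\bar w(\tilde x)$ and $\eta^*=\bar s_N$.

**Lemma 6.** Let Assumptions 1 and 5 hold. For $|\eta-\eta^*|\le1$ there is a KKT point $W(\eta)$ with terminal state $\eta$, and $W(\eta^*)=\bar w$. The map $W$ and its multipliers are $C$-Lipschitz. On a ball around $\eta^*$ of radius independent of $N$, the initial state $X(\eta)$ of $W(\eta)$ satisfies

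$$
|\eta-\eta'|\le\gamma|X(\eta)-X(\eta')|. \tag{9}
$$

*Proof:* Let $v^*$ solve $v^*=C_1(d\mathbf 1+Sv^*)$, so that $0\le v_i^*\le Cd$. The iterates with $v\le v^*$ form a nonempty compact convex set. The iteration held at $\eta$ is continuous and, by (8), maps this set into itself. Brouwer's theorem gives a fixed point $W(\eta)$. By (7), it lies within $Cd$ of $\bar w$ and its multipliers are bounded by $C$.

Apply Theorem 3 with target $W(\eta')$, initial iterate $W(\eta)$, and a fixed $j$ with $\delta_j\le\frac12$. The iterations held at $\eta$ do not move, so (5) gives the Lipschitz bound.

For $\eta$ near $\eta^*$ we have $\|W(\eta)-\bar w(X(\eta))\|\le C|\eta-\eta^*|\le\hat r$. Since $W(\eta)$ is a fixed point of the standard iteration for $X(\eta)$, Assumption 5 forces $W(\eta)=\bar w(X(\eta))$. Comparing terminal states gives (9). □

The map $X$ has kinks at active-set changes, and their number can grow with $N$. To describe them, associate a *switching function* $\sigma$ with every stage $i$ and every finite bound of $U$. It is the corresponding component of $G_i-u^{\max}$ or $u^{\min}-G_i$, evaluated at $W(\eta)$ and its multipliers. We call $|\sigma^*|=|\sigma(\eta^*)|$ its *margin*, and set

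$$
\Omega(r)=r^2+h\sum_{\sigma:\,|\sigma^*|\le r}|\sigma^*|.
$$

**Definition 7.** The point $\bar w$ has *transversal junctions* if, for every $r>0$, at most $K(1+r/h)$ switching functions have a margin in $(0,r]$.

This describes switching functions that approach zero only on a bounded number of time intervals, with slopes bounded away from zero there. Zero margins, which correspond to weakly active bounds, are not restricted.

The first part of the next lemma is a semismoothness estimate, cf. (Hintermüller and Ulbrich, 2004). The second shows that finite differences are accurate on average, however many kinks there are.

**Lemma 8.** Let Assumptions 1 and 5 hold.

(a) For almost every $\eta$ with $|\eta-\eta^*|<1$,

$$
|X(\eta)-\tilde x-X'(\eta)(\eta-\eta^*)|\le C\,\Omega(C|\eta-\eta^*|).
$$

(b) Let $\eta$ be uniform in an axis-parallel cube of side $2\rho$, whose $\rho$-neighborhood lies in the unit ball around $\eta^*$. For $0<\tau\le\rho$,

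$$
\mathbb E\left|\frac{X(\eta+\tau\mathbf e_l)-X(\eta)}{\tau}-X'(\eta)\mathbf e_l\right|\le C\frac{\tau}{\rho}.
$$

*Proof:* We treat both parts with a seminorm $[g]$ on Lipschitz functions of $\eta$. For (a), fix a point where all functions below are differentiable. By Rademacher's theorem, this excludes only a null set. Put

$$
[g]=|g(\eta)-g(\eta^*)-g'(\eta)(\eta-\eta^*)|,\qquad \chi=|\eta-\eta^*|^2.
$$

For (b), fix $0<t\le\tau/2$, write $\Delta g(\eta)=g(\eta+t\mathbf e_l)-g(\eta)$, and put

$$
[g]=\mathbb E|\Delta^2g|,\qquad \chi=t^2/\rho.
$$

Both seminorms vanish on affine functions. Let $y_i=(s_i,u_i,\lambda_{i+1})$, regarded as a function of $\eta$. For $F\in\{\varphi,G_i,\nabla_sH_i\}$, Taylor's formula and Lemma 6 give

$$
[F\circ y_i]\le \sup\|F_s\|\,[s_i]+\sup\|F_u\|\,[u_i]+\sup\|F_\lambda\|\,[\lambda_{i+1}]+C\chi, \tag{10}
$$

where the suprema are over $\mathbb R^n\times U$ and $|\lambda|\le C$.

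Next we show that $\sigma_+=\max(\sigma,0)$ satisfies

$$
[\sigma_+]\le2[\sigma]+\theta(\sigma). \tag{11}
$$

Here $\theta(\sigma)=|\sigma^*|\,\mathbf 1\{|\sigma^*|\le C|\eta-\eta^*|\}$ in case (a), and $\theta(\sigma)=C\chi$ in case (b).

In case (a), let $\zeta=\mathbf 1\{\sigma(\eta)>0\}$. At $\eta$ we have $\sigma_+=\zeta\sigma$ and $(\sigma_+)'=\zeta\sigma'$. Hence $[\sigma_+]\le[\sigma]+|\zeta\sigma^*-\sigma_+^*|$. The last term is either zero or $|\sigma^*|$. It is nonzero only if $\sigma(\eta)\sigma^*\le0$, and then $|\sigma^*|\le C|\eta-\eta^*|$.

In case (b), we use a discrete form of Kato's inequality (Kato, 1972). With $\zeta=\mathbf 1\{\sigma(\eta+t\mathbf e_l)>0\}$, we have $\sigma_+\ge\zeta\sigma$ at all three points, with equality at the middle one. Thus $\Delta^2\sigma_+\ge-|\Delta^2\sigma|$, and so

$$
|\Delta^2\sigma_+|\le\Delta^2\sigma_++2|\Delta^2\sigma|.
$$

The mean of $\Delta^2\sigma_+$ is the difference of the means of $\Delta\sigma_+$ over the translated and the original cube. These cubes differ in relative volume $t/\rho$, and $|\Delta\sigma_+|\le Ct$. Hence $\mathbb E\Delta^2\sigma_+\le C\chi$, which proves (11).

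Componentwise, $\Pi(G)=G-(G-u^{\max})_++(u^{\min}-G)_+$. Let $\theta_i$ be the sum of $\theta(\sigma)$ over stage $i$. Since $\|\partial_uG_i\|\le Ch$, inequalities (10) and (11) give

$$
[u_i]\le C\big([s_i]+h[u_i]+[\lambda_{i+1}]+\chi+\theta_i\big).
$$

For small $h$, the term $h[u_i]$ can be absorbed on the left. With $A_i=[s_i]+[\lambda_i]$, the state and adjoint equations now yield

$$
A_i\le A_{i+1}+Ch(A_i+A_{i+1}+\chi+\theta_i),\qquad A_N\le C\chi.
$$

Gronwall's inequality gives $[X]\le C(\chi+h\sum_i\theta_i)$, which is (a).

In case (b) it gives $\mathbb E|\Delta^2X|\le Ct^2/\rho$. The difference quotients with steps $2t$ and $t$ differ by $\Delta^2X/(2t)$. Summing over $t=\tau/2,\tau/4,\dots$ proves (b). □

### 4.2 Contraction of the Steered Scheme

**Theorem 9.** Let Assumptions 1 and 5 hold, and put $\nu=1/(25(n+4))$. There are $m_0$ and $r_*\in(0,\hat r]$, independent of $N$ and $\tilde x$, with the following property. Let $m_0\le m\le N$ and $\|w^0-\bar w\|\le r_*$. Suppose that either

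(i) $B\ge m^m$, or

(ii) $B\ge m$ and $\bar w$ has transversal junctions.

Then every round of Algorithm 1 at least halves the error. The iterate $w^j$ after $B$ rounds, where $j=(n+4)mB$, satisfies

$$
\mathbb E\|w^j-\bar w\|\le m^{-\nu j}\|w^0-\bar w\|. \tag{12}
$$

The factor per iteration is $m^{-\nu}$, which tends to zero as $m$ grows. In case (ii), the choice $B=m$ gives the total factor $(j/(n+4))^{-\nu j/2}$.

*Proof:* We take $m_0$ large and $r_*$ small as required below. In particular, $\Gamma\kappa^m\le\frac12$ and $\delta_m\le\frac12$.

*One round.* Let $e>0$ and $e^+$ be the errors before and after a round. After Step 1 the error is at most $e/2$. Hence $e/2\le\rho\le3e/2$ and $\eta^*\in\mathcal C$. All terminal states used in Steps 2 and 3 lie within $Ce$ of $\eta^*$. By (5), the error after each block of held iterations is at most $Ce$. Step 4 then gives

$$
e^+\le C\Gamma\kappa^me\le e/2.
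$$

Theorem 3 with target $W(\eta_l)$ gives $|\xi_l-X(\eta_l)|\le C\delta_me$. By Lemma 8(b), the Jacobian error $D=\|J-X'(\eta_0)\|$ therefore satisfies, conditionally on the past,

$$
\mathbb ED\le C\big(m^{-m/2}+\delta_mm^{m/2}\big). \tag{13}
$$

By (9), $\|X'(\eta_0)^{-1}\|\le\gamma$ almost surely. If $D\le1/(2\gamma)$, then $\|J^{-1}\|\le2\gamma$. Projection onto $\mathcal C$ does not increase the distance to $\eta^*$, so Lemma 8(a) gives

$$
|\eta'-\eta^*|\le2\gamma\,|J(\eta_0-\eta^*)+\tilde x-\xi_0|
\le C(D+\delta_m)e+C\Omega(C_2e)
$$

for a constant $C_2$. If $D>1/(2\gamma)$, the final bound still holds, because $|\eta'-\eta^*|\le Ce\le2\gamma CDe$.

Now apply (5) to Step 3, and note that Step 4 does not increase the error. Let $r_b$ be $C_2$ times the error after $b$ rounds. We have shown that $r_{b+1}\le r_b/2$ and, almost surely,

$$
r_{b+1}\le C_3(D_b+\delta_m)r_b+C_3\Omega(r_b). \tag{14}
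$$

*Three types of rounds.* Put $\mu=m^{-m/6}$. Call a round

- *good* if $r_{b+1}\le2\mu r_b$,
- *unlucky* if $r_b>0$ and $C_3(D_b+\delta_m)>\mu$,
- *slow* if it is neither.

Since $\delta_m=C^mm^{1-m}$, inequality (13) gives $C_3\mathbb E(D_b+\delta_m)\le\mu^2$ for $m\ge m_0$. By Markov's inequality, each round is unlucky with conditional probability at most $\mu$. By (14), a slow round satisfies

$$
C_3\Omega(r_b)>\mu r_b,\qquad r_{b+1}\le2C_3\Omega(r_b). \tag{15}
$$

*At most $B/4$ rounds are slow.* In case (i) we sum over scales, in the spirit of Radzik's (1992) analysis of Newton's method. The $r_b$ at least halve, so every nonzero margin satisfies $\sum_{b:\,r_b\ge|\sigma^*|}|\sigma^*|/r_b\le2$. There are at most $2n_uN$ margins. Hence

$$
\sum_{b:\,r_b>0}\Omega(r_b)/r_b\le2r_0+4n_uT.
$$

By (15), the number of slow rounds is at most $C/\mu\le m^m/4$.

In case (ii), the margins larger than $h$ contribute at most $2Kr^2$ to $\Omega(r)$. At most $2K$ margins lie in $(0,h]$. Let $g_b$ be the largest of these not exceeding $r_b$, or zero if there is none. A slow round then satisfies

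$$
r_{b+1}\le C_4\max(r_b^2,hg_b).
$$

We may assume $C_4h<1$ and $C_4r_0\le\frac12$. If the second term attains the maximum, then $r_{b+1}<g_b$, and this happens at most $2K$ times. Otherwise,

$$
C_4r_{b+1}\le(C_4r_b)^2\quad\text{and}\quad C_4r_b\ge r_{b+1}/r_b>2\mu,
$$

which happens at most $1+\log_2\log_2(1/\mu)$ times. The total is at most $m/4$ for $m\ge m_0$.

*Conclusion.* By a union bound over sets of rounds, the probability of at least $B/4$ unlucky rounds is at most $2^B\mu^{B/4}$. Outside this event, at least $B/2$ rounds are good. The error never increases from round to round, so

$$
\mathbb Er_B\le\big(2^B\mu^{B/4}+(2\mu)^{B/2}\big)r_0
\le4^Bm^{-mB/24}r_0\le m^{-mB/25}r_0.
$$

This is (12). □

We can now replace $\kappa^j$ in (2). Let $e^k$ be the distance of the $k$-th output from $\bar w(x^k)$, and start each preparation phase at the previous output.

**Corollary 10.** Let Assumptions 1 and 5 hold, and let all $x^k,\tilde x^k$ lie in $\mathcal X$. Suppose that $m$ and $B$ satisfy the conditions of Theorem 9 at every prediction, and that $2^B\ge4\Gamma$. Assume $e^0\le r_*/2$ and

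$$
|\tilde x^{k+1}-x^k|,\ |x^{k+1}-\tilde x^{k+1}|\le r_*/(4\Gamma\gamma)\qquad\text{for all }k.
$$

Then $e^k\le r_*/2$ for all $k$ and all random draws, and

$$
\mathbb Ee^{k+1}\le\Gamma\kappa\,\mathbb E\Big[m^{-\nu j}\big(e^k+\gamma|\tilde x^{k+1}-x^k|\big)+\gamma|x^{k+1}-\tilde x^{k+1}|\Big].
$$

*Proof:* If $e^k\le r_*/2$, the preparation phase starts within $e^k+\gamma|\tilde x^{k+1}-x^k|\le r_*$ of $\bar w(\tilde x^{k+1})$. It ends within $2^{-B}r_*+r_*/(4\Gamma)\le r_*/(2\Gamma)$ of $\bar w(x^{k+1})$. The outer iteration multiplies this distance by at most $\Gamma\kappa$, which proves boundedness by induction. Using (12) conditionally in the same chain gives the estimate. □

### 4.3 Limits of Steering

**Theorem 11.** There is a linear-quadratic OCP without inequality constraints, satisfying Assumptions 1 and 5 on every bounded $\mathcal X$, with the following property. For $w^0=\bar w(0)$, every $x$, every sequence of advanced states and $1\le j\le N$,

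$$
\|w^j-\bar w(x)\|\ge\tfrac14(16j)^{-j}\|w^0-\bar w(x)\|.
$$

*Proof:* Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\iota$. Take $T=1$, $U=\mathbb C$, $\varphi=u$, $\ell_N=0$, all $Q_i=0$, and

$$
L_i=\tfrac12|u|^2+\tfrac14\langle\iota s,u\rangle,
$$

where the inner product is the real one. Equations (4) become

$$
u_i^+=-\frac{\iota}{4}\Big(s_i-h\sum_{t=i+1}^{N-1}u_t\Big),\qquad s_i^+=\xi+h\sum_{t<i}u_t^+.
$$

This map is a contraction with factor $\frac12$. Hence Assumption 5 holds with $\Gamma=1$, $\kappa=\frac12$ and $\gamma=2$. Also $w^0=0$ and $\|\bar w(x)\|\le2|x|$.

All iterates satisfy the dynamics, so $u_i^+=-\frac{\iota}{4}(s_i+s_{i+1}-s_N)$. By induction, $s_i^j$ is a polynomial in $i$ of degree at most $j-1$, whatever the advanced states are.

At the solution, $y_i=\bar s_i-\bar s_N/2$ satisfies $y_{i+1}=\exp(-2\iota\vartheta)y_i$, where $\vartheta=\arctan(h/4)$. Thus $|y_0|=|\bar s_N|/2$. Since $x=y_0+\bar s_N/2$, we get $|y_0|\ge|x|/2$.

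Take the $j$-th difference in $i$ with step $p=\lfloor N/j\rfloor$. It annihilates $s^j$, and therefore

$$
2^j\|w^j-\bar w(x)\|\ge|y_0|\,(2\sin p\vartheta)^j.
$$

Finally, $\sin p\vartheta\ge ph/8\ge1/(16j)$. □

Linear combinations preserve both the dynamics and the degree bound. The same lower bound therefore holds if iterates may also be recombined, as in Anderson acceleration.

**Proposition 12.** Consider the scalar OCP with $T=1$, $U=\mathbb R$, $\varphi=u$, $L_i=\frac12u^2-\frac12s^2$, $\ell_N=0$, all $Q_i=0$, and $N$ divisible by four. Let $w^0=\bar w(x)$ with $x<0$, and let $\tilde x=0$. Then

$$
\|w^j-\bar w(0)\|\ge16^{-j}|x|\qquad\text{for all }j\ge0
$$

holds (a) for standard iterations, and (b) for every sequence of advanced states if the constraint $s_{N/2}\le0$ is added to the OCP and its QPs.

*Proof:* Without the constraint, (4) gives

$$
u_i^+=h\sum_{t=i+1}^{N-1}s_t. \tag{16}
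$$

Thus $s^+=\xi\mathbf 1+Ms$, where $M$ has nonnegative entries and row sums at most $\frac12$. The Neumann series gives $\bar s_i(x)\le x$ for all $i$, and $\bar w(0)=0$. Both points remain KKT points when the constraint is added.

In case (a), all states stay nonpositive. In case (b), the constraint enforces $s_{N/2}^+\le0$, and its multiplier does not affect (16) for $i\ge N/2$.

In either case, suppose that $s_i\le0$ for $i\ge N/2$ and $s_i\le-a$ for $i\ge3N/4$. Then $u_i^+\le0$ for $i\ge N/2$, and $u_i^+\le-a/4$ for $N/2\le i<3N/4$. The new states therefore satisfy the same inequalities with $a/16$ in place of $a$. Induction from $a=|x|$ proves the claim. □

## 5. NUMERICAL EXAMPLE

We use the OCP of Proposition 12 without the state constraint, with $w^0=0$ and $\tilde x=1$. For fixed $j$ and $N\to\infty$, the iteration becomes

$$
\ddot s^+=-s,\qquad s^+(0)=\xi,\qquad \dot s^+(1)=0.
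$$

The solution is $\bar s(t)=\cos(1-t)/\cos1$, with first input $\tan1$. After $j$ standard iterations, the first input is the sum of the first $j-1$ nonzero terms of the Taylor series of the tangent, evaluated at $1$. After $j$ iterations held at $\eta^*=1/\cos1$, it is $\eta^*$ times the corresponding sum for the sine. Table 1 evaluates these formulas.

| $j$ | Error, standard | Error, held at $\eta^*$ | Advanced state, held |
|---|---|---|---|
| 1 | $1.56$ | $1.56$ | $1.85082$ |
| 2 | $5.57\cdot10^{-1}$ | $2.93\cdot10^{-1}$ | $0.92541$ |
| 3 | $2.24\cdot10^{-1}$ | $1.51\cdot10^{-2}$ | $1.00253$ |
| 4 | $9.07\cdot10^{-2}$ | $3.62\cdot10^{-4}$ | $0.99995$ |
| 5 | $3.68\cdot10^{-2}$ | $5.05\cdot10^{-6}$ | $1.00000$ |
| 6 | $1.49\cdot10^{-2}$ | $4.61\cdot10^{-8}$ | $1.00000$ |

*Table 1. Error in the first input after $j$ inner iterations.*

The steered advanced states alternate around the prediction and approach it quickly. The table illustrates Theorem 3 and excludes the cost of finding $\eta^*$.

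## 6. CONCLUSION

Even a perfect prediction is in general not the best advanced state. Under Assumption 1 and on fine grids, the best worst-case reduction from $j\le N$ inner iterations is $\exp(-j\log j+O(j))$. Under Assumption 5 and with transversal junctions, a rule based on the QPs alone attains this locally and in expectation, up to a constant factor in the exponent. Without transversality, its factor per iteration still tends to zero as $j,N\to\infty$.

These gains concern the first term of (2), and the prediction error remains. For fixed $N$ and $j\to\infty$, our general bounds are linear, with factors that vanish as $N$ grows. The constants grow quickly with $T$ and $m_0$ is large, so Algorithm 1 establishes attainability and is not a tuned method. The best exponent attainable without knowledge of the terminal state remains open.
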